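\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}

\title{Hiding Outliers from Small Marginals:\\ Sharp Statistical Query Bounds for Robust Sparse Estimation}
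\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust $k$-sparse mean estimation and robust sparse PCA for Gaussians in $\R^d$, with a small fraction $\eps$ of corruptions. For every fixed even $m$, we construct corruptions under which any $m+1$ coordinates are exactly standard Gaussian, and we show that they hide asymptotically the largest possible signal. This gives the best error of statistical query (SQ) algorithms with about $d^m$ queries, including its leading constant as $\eps\to0$. Improving that constant takes about $d^{m+2}$ queries, even with accuracy corresponding to any $\poly(k,\log d,1/\eps)$ number of samples. The lower bounds assume $k\ge\poly(1/\eps)$ and $d\ge k^2$.

For the mean, the best error is $\eps\sqrt{2\ln(1/\eps)}/\kappa_m$, where $\kappa_m\approx m/2$ solves an extremal problem for polynomials and $\kappa_2=1/2$. For PCA with spike $\rho\le1$, recovery takes about $d^2,d^6,d^{10},\dots$ queries, with sharp transitions at $\rho=2\eps\ln(1/\eps)/j^2$ for odd $j$. Above the threshold the best error is $\Theta(\eps\sqrt{\ln(1/\eps)}/\rho)$, and we find its constant when $\rho\gg\eps\ln(1/\eps)$. The matching algorithms also work on $k^m\mathrm{polylog}(d/\eps)/\eps^2$ adversarially corrupted samples.
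\end{abstract}

\section{Introduction}
\subsection{Background}
A sparse parameter in $\R^d$ can be estimated from a number of samples logarithmic in $d$, even if some of the samples are outliers. We consider two basic examples. In \emph{robust sparse mean estimation}, the clean distribution is $\cN(\mu,I)$ with $\mu$ being $k$-sparse, and the error is $\|\wh\mu-\mu\|_2$. In \emph{robust sparse PCA}, it is $\cN(0,I+\rho vv^T)$ with $v$ a $k$-sparse unit vector, and the error of a unit vector $\wh v$ is $\sin\angle(\wh v,v)=\|\wh v\wh v^T-vv^T\|_F/\sqrt2$. We use two standard forms of access to the data.

\begin{definition}
Let $D$ be the clean distribution. An \emph{$\eps$-corrupted set} arises from $N$ independent draws from $D$ when an adversary, who sees all of them, overwrites at most $\eps N$. An \emph{SQ algorithm of tolerance $\tau\le1$} instead interacts with an unknown distribution $S$ satisfying $\dtv(S,D)\le\eps$. It adaptively submits functions $\phi:\R^d\to[-1,1]$, and for each it receives an arbitrary value within $\tau$ of $\E_S\phi$.
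\end{definition}

Diakonikolas, Karmalkar, Kane, Price and Stewart~\cite{DKKPS19} solved both problems by filtering on the $k^2$ largest entries of an empirical covariance matrix. For the mean they obtain error $O(\eps\sqrt{\log(1/\eps)})$ from $\widetilde O(k^2\log(d)/\eps^2)$ samples. For PCA they obtain error $O(\eps\log(1/\eps)/\rho)$ from $O(k^4\log^4(d/\eps)/\eps^2)$ samples. Each iteration computes about $d^2$ statistics of the data.

Two noise models in their experiments suggest limits to this approach. \emph{Linear-hiding noise} conceals the relevant coordinates from the diagonal of the covariance, so the filter has to examine pairs of coordinates. \emph{Flipping noise} moves one $\eps$-tail of the Gaussian to the opposite side. It leaves the filter with about twice the error of an oracle that averages the surviving inliers. Can noise hide from pairs of coordinates as well, or from $m$-tuples? How large a signal can it then conceal? In particular, is the factor of two necessary, and is $\eps\log(1/\eps)/\rho$ the right rate for PCA?

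\subsection{Our Results and Techniques}
Throughout, we fix an even $m\ge2$ and $0<\gamma<1/2$, and $\eps$ is sufficiently small in terms of them. The constants $c,C$ and those in $O(\cdot)$ depend only on $m$ and $\gamma$. The notation $o(\cdot)$ refers to $\eps\to0$, uniformly in $d,k,\rho$.

\begin{definition}\label{def:easyhard}
A task is \emph{$m$-easy} if both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item An SQ algorithm solves it with $d^m\poly(k,\log d,1/\eps)$ queries of tolerance $1/\poly(k,\log d,1/\eps)$.
\item Given an $\eps$-corrupted set of size $N\ge k^m\log^C(d/\eps)/\eps^2$, an algorithm solves it with probability $0.9$ in time $d^mN^{O(1)}$.
\end{enumerate}
A task is \emph{$r$-hard} if, whenever $k\ge\eps^{-C}$ and $d\ge k^2$, every SQ algorithm of tolerance $\tau$ that solves it with probability $2/3$ makes at least
\begin{equation}\label{eq:hard}
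\eps^C\tau^2(d/k^2)^t
\end{equation}
queries, both for $t=r$ and for every positive integer $t$ with $\tau^2\ge\eps^{-C}(t/k)^r$.
\end{definition}

Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples. If $k$ and $1/\tau$ are $d^{o(1)}$, the case $t=r$ says that $d^{r-o(1)}$ queries are needed. If $d\ge k^3$, the other case says that with $\eps^{O(1)}k^{r-\Omega(1)}$ samples, $d^{k^{\Omega(1)}}$ queries are needed.

Let $\cP_m$ be the set of real polynomials of degree at most $m$ that are nonnegative on $\R$ and at most $1$ on $[-1,1]$. Let $\kappa_m=\max_{p\in\cP_m}p'(0)$, and let $j_m$ be the largest odd integer not exceeding $m/2$. We will see that $\kappa_2=1/2$ and $m/2-\pi/4\le\kappa_m\le m/2-1/2$. Set
\[
\delta_m=\frac{\eps\sqrt{2\ln(1/\eps)}}{\kappa_m},\qquad
\rho_m=\frac{2\eps\ln(1/\eps)}{j_m^2},\qquad
\eta_m=\sqrt{\frac{\pi(1+\rho)}2}\cdot\frac{\delta_m}{\rho}.
\]

\begin{theorem}[Robust Sparse Mean Estimation]\label{thm:mean}
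Consider $k$-sparse means with $\|\mu\|_2\le1$. Achieving error $(1-\gamma)\delta_m$ is $(m+2)$-hard, and achieving error $(1+\gamma)\delta_m$ is $m$-easy. The algorithm for $\eps$-corrupted sets does not need the bound on $\|\mu\|_2$.
\end{theorem}

\begin{theorem}[Robust Sparse PCA]\label{thm:pca}
Let $0<\rho\le1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\rho\le(1-\gamma)\rho_m$, finding a unit vector with $(\wh v\cdot v)^2\ge10k/d$ is $(m+2)$-hard.
\item If $\rho\ge(1+\gamma)\rho_m$, error $c\eta_m$ is $(m+2)$-hard and error $C\eta_m$ is $m$-easy.
\item If $\rho\ge C\eps\ln(1/\eps)$, error $(1-\gamma)\eta_m$ is $(m+2)$-hard and error $(1+\gamma)\eta_m$ is $m$-easy.
\end{enumerate}
The lower bounds hold even if $\rho$ is known. The algorithms are not given $\rho$.
\end{theorem}

The first few cases are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$m$ (about $d^m$ queries, $k^m$ samples)&2&4&6&8&10\\\hline
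$\delta_m/(\eps\sqrt{2\ln(1/\eps)})$&$2$&$[.66,.83]$&$[.40,.46]$&$[.28,.32]$&$[.22,.24]$\\
$\rho_m/(\eps\ln(1/\eps))$&$2$&$2$&$2/9$&$2/9$&$2/25$
\end{tabular}
\end{center}

The value $\delta_2$ is asymptotically the bias created by flipping noise, and the oracle's error under that noise is $\delta_2/2$. So the factor of two observed in~\cite{DKKPS19} is forced on SQ algorithms until they use about $d^4$ queries. At that point one can do better than the oracle's worst case.

For PCA, the rate of~\cite{DKKPS19} can be improved by a factor of order $\sqrt{\log(1/\eps)}$, and by no more with any fixed query exponent. Just above $\rho_m$ the error is already $O(1/\sqrt{\log(1/\eps)})$, so the achievable correlation with $v$ jumps from nearly $0$ to nearly $1$. Since $\rho_2=\rho_4$, spending $d^4$ queries and $k^4$ samples does not move the threshold. It first moves at $d^6$ queries, where it drops by a factor of nine.

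The lower bounds count queries. Fast matrix multiplication can evaluate many statistics together, so they are not lower bounds on the running time of arbitrary algorithms.

The two sides of each theorem come from one linear program. Its primal solutions say where an adversary should delete and insert mass. Its dual solutions are the polynomials in $\cP_m$, which certify the output of a filter.

\subsection{Related Work}
The first efficient algorithms for both problems are due to~\cite{BDLS17}, with the error rates later matched in~\cite{DKKPS19}. To our knowledge, these remained the best rates under the corruptions considered here. Faster algorithms appear in~\cite{Pen24,IP26}. In Huber's weaker model, where inliers cannot be deleted, \cite{DKKPP24} obtain error $O(\eps)$ for the mean, and $O(\eps/\rho)$ for PCA when $\rho=\Omega(\eps\log(1/\eps))$. Our last PCA step adapts their reduction to mean estimation by conditioning on one projection.

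The closest earlier work is~\cite{DKS17}. It introduced SQ lower bounds by moment matching, and proved that $k^{2-o(1)}$ samples are needed for the sparse mean. In the dense setting it showed that the exponents of the logarithms in $\eps\sqrt{\log(1/\eps)}$ for the mean, and $\eps\log(1/\eps)$ for the covariance, are optimal. It also gave an algorithm that filters on Hermite tensors and then works in a low-dimensional subspace, and our mean algorithm follows that outline. Recently, in work on memory lower bounds, \cite{PGVSV26} matched $m$ moments with a mean shift of order $\eps\sqrt{\log(1/\eps)}/m$. These results do not identify leading constants or the error rate for spiked PCA. Moreover, in the sparse setting, moment matching alone gives no superlinear query bound once $\tau$ is a small enough power of $1/k$, since single coordinates can then reveal the support.

We also borrow the use of duality for moment matching (see~\cite{DKPZ21}), moment matching conditional on a label~\cite{DKS19}, the correction of nearly $m$-wise independent distributions by duality and hypercontractivity (see~\cite{OZ18}), and the average correlation argument of~\cite{FGRVX17}.

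\subsection{Paper Organization}
Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:mean} develops the noise and the filter for both problems and proves Theorem~\ref{thm:mean}. Section~\ref{sec:pca} proves Theorem~\ref{thm:pca}. Two lemmas are proved in the appendices.

\section{Noise Models and Algorithms}\label{sec:overview}
Write $L=\ln(1/\eps)$ and $B=\sqrt{2L}$.

\paragraph{Overview of the Noise.}
In one dimension, an adversary can delete mass $\eps$ near any point well inside $[-B,B]$, and can insert it anywhere. For $p\in\cP_m$, this lowers the expectation of $p(t/B)$ by at most about $\eps$. A mean shift of $\theta$ raises that expectation by about $\theta p'(0)/B$, and a spike $\rho$ raises it by about $\rho p''(0)/(2B^2)$. The signals $\delta_m$ and $\rho_m$ are the points where these effects balance for the best $p$. By duality, any smaller signal can be erased from the first $m+1$ moments. We place the resulting distribution along a flat $k$-sparse direction. Its small marginals are then close to Gaussian, and a further correction of mass $\eps^2$ makes them exactly Gaussian.

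\paragraph{Robust Sparse Mean Estimation.}
We filter on the largest entries of the Hermite moment tensors of orders up to $m$. To preserve the constant, the filter removes only $o(\eps)$ of the inlier mass. Afterwards the moments are nearly Gaussian in all sparse directions orthogonal to a subspace of constant dimension. Within that subspace we estimate the mean to error $O(\eps)$. The extremal polynomial bounds the remaining component by about $\delta_m$.

\paragraph{Robust Sparse PCA.}
Above the threshold, the square of a Chebyshev polynomial shows that the filtered tensors must correlate with $v$. This yields a vector $w$ with constant correlation. Once $w$ is known, $v$ can be read from the mean of $x\sin(w\cdot x)$. This statistic grows only linearly in $x$, which is why $\log(1/\eps)$ improves to its square root.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Basic Notation.}
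We write $g$ for a standard Gaussian variable and $\varphi$ for its density. The operator $h_n$ zeroes all but the $n$ largest entries of a vector or tensor, by absolute value. If $y^*$ is $k$-sparse, then
\begin{equation}\label{eq:threshold}
\|h_k(y)-y^*\|_2\le2\max\{z\cdot(y-y^*): z\text{ a $2k$-sparse unit vector}\},
\end{equation}
because $h_k(y)$ is a best $k$-sparse approximation to the restriction of $y$ to the union of the two supports. Running times assume real arithmetic and exact eigendecompositions.

Let $He_\ell$ be the monic Hermite polynomials. Let $H_\ell(x)$ be the symmetric tensor with $\langle H_\ell(x),z^{\otimes\ell}\rangle=He_\ell(z\cdot x)$ for unit $z$. Thus $H_1(x)=x$ and $H_2(x)=xx^T-I$. The mean of $H_\ell$ is $\mu^{\otimes\ell}$ under $\cN(\mu,I)$, and $\E[g^\ell]\rho^{\ell/2}v^{\otimes\ell}$ under $\cN(0,I+\rho vv^T)$. Under $\cN(0,I)$ we have $\E\langle A,H_\ell\rangle^2\le\ell!\|A\|_F^2$.

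A square-integrable function of $k$ independent variables has an orthogonal Efron--Stein decomposition $f=\sum_{W\subseteq[k]}f^{=W}$. Here $f^{=W}$ depends only on $x_W$ and has mean zero in each of those variables. We call $|W|$ its \emph{order}.

\begin{fact}[Hypercontractivity, {\cite[Chapters 9--11]{OD14}}]\label{fact:hyper}
A polynomial $q$ of degree $\ell$ in a Gaussian vector satisfies $\|q\|_a\le a^{\ell/2}\|q\|_2$ for $a\ge2$. A function $h$ on the uniform space $[n]^k$ with no components of order above $r$ satisfies $\|h\|_2\le(3n)^r\|h\|_1$.
\end{fact}

By Taylor's theorem in $L^1(\R)$, the Gaussian densities satisfy
\begin{equation}\label{eq:taylor}
\|\cN(\theta,1)-(1+\theta t)\varphi\|_1=O(\theta^2),\qquad
\|\cN(0,1+\theta)-(1+\theta\tfrac{t^2-1}2)\varphi\|_1=O(\theta^2),
\end{equation}
for $\theta\in\R$ and $\theta\ge0$, respectively.

\begin{fact}\label{fact:cond}
Let $x\sim\cN(0,I+\rho vv^T)$ with $v=\sqrt{1-\eta^2}\,w+\eta u$, where $w,u$ are orthonormal and $0\le\eta<1$. Put
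\[
s_w=\sqrt{1+\rho(1-\eta^2)},\qquad b=\rho\eta\sqrt{1-\eta^2}/s_w\le\rho\eta/\sqrt{1+\rho}.
\]
Then $y=w\cdot x/s_w$ is standard Gaussian. Given $y$, the projection of $x$ onto $w^\perp$ is within total variation distance $\rho\eta^2$ of $\cN(byu,I_{w^\perp})$.
\end{fact}
Indeed, the conditional mean is $byu$, and the conditional covariance is $I_{w^\perp}+(\rho\eta^2/s_w^2)uu^T$. Pinsker's inequality gives the bound.

The next lemma is proved in Appendix~\ref{app:extremal}.

\begin{lemma}\label{lem:extremal}
For $s\in\{1,2\}$, let $\kappa^{(s)}$ be the largest coefficient of $t^s$ of a polynomial in $\cP_m$. Then $\kappa^{(1)}=\kappa_m\in[m/2-\pi/4,\,m/2-1/2]$, with $\kappa_2=1/2$, and $\kappa^{(2)}=j_m^2$.
\end{lemma}
Fix maximizers $p_1$ and $p_2$. Note that $\eps B^s/\kappa^{(s)}$ equals $\delta_m$ for $s=1$ and $\rho_m$ for $s=2$.

\section{Robust Sparse Mean Estimation}\label{sec:mean}
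\subsection{Proof of the Lower Bound in Theorem~\ref{thm:mean}}
Let $r=m+2$. For $J\subseteq[d]$ of size $k$, let $u_J=\mathbf 1_J/\sqrt k$. All our lower bounds follow from the next proposition.

\begin{proposition}\label{prop:hide}
Let $s\in\{1,2\}$ and $0\le\theta\le(1-\gamma)\eps B^s/\kappa^{(s)}$. Let $D_J=\cN(\theta u_J,I)$ if $s=1$, and $D_J=\cN(0,I+\theta u_Ju_J^T)$ if $s=2$. For $k\ge\eps^{-C}$ and $d\ge k^2$, there are distributions $S_J$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\dtv(S_J,D_J)\le\eps$.
\item Under $S_J$, any $m+1$ coordinates are independent standard Gaussians.
\item Given SQ access to an unknown $S_J$, finding a unit $z$ with $(z\cdot u_J)^2\ge10k/d$ is $r$-hard.
\end{enumerate}
\end{proposition}

To deduce the lower bound for the mean, take $s=1$ and $\theta=(1-\gamma/2)\delta_m$. If $\|\wh\mu-\theta u_J\|_2\le(1-\gamma)\delta_m$, then $z=\wh\mu/\|\wh\mu\|_2$ has $\sin\angle(z,u_J)\le1-\gamma/2$. Hence $(z\cdot u_J)^2\ge\gamma/2\ge10k/d$, and (iii) applies.

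We now prove the proposition, beginning in one dimension. Let $D_0$ be the law of $u_J\cdot x$ under $D_J$.

\begin{lemma}\label{lem:oned}
There is a function $a\ge0$, with supremum and Lipschitz constant at most $\eps^{-C}$, such that $a\varphi$ is a probability density, its first $m+1$ moments are those of $\cN(0,1)$, and $\dtv(a\varphi,D_0)\le(1-\gamma/3)\eps$.
\end{lemma}
\begin{proof}
Let $\mathcal K\subseteq\R^{m+1}$ consist of the vectors $\big(\int t^i(F_--F_+)\,dt\big)_{i=1}^{m+1}$, where $F_\pm$ are smooth, compactly supported probability densities and $F_-$ is supported in $(-1,1)$. This set is convex. Put $\beta_0=(1-\gamma)/((1-\gamma/2)\kappa^{(s)})$. We claim that $\beta e_s$ is interior to $\mathcal K$ for all $0\le\beta\le\beta_0$.

Otherwise, a separating hyperplane gives a nonconstant polynomial $p$ of degree at most $m+1$ such that $\int p\,(F_--F_+)\le\beta\,[t^s]p$ for all such $F_\pm$. Here $[t^s]p$ is the coefficient of $t^s$. Letting $F_\pm$ approach point masses gives
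\[
0<Z:=\max_{[-1,1]}p-\inf_{\R}p\le\beta\,[t^s]p.
\]
So $p$ is bounded below. As $m+1$ is odd, its degree is at most $m$. Then $(p-\inf p)/Z\in\cP_m$, and so $Z\le\beta\kappa^{(s)}Z<Z$. This contradiction proves the claim.

By compactness, a neighborhood of the segment $[0,\beta_0]e_s$ lies in the convex hull of finitely many points of $\mathcal K$. Every point of this neighborhood is therefore represented by densities with $C^1$ norms at most $C$, with $F_+$ supported in $[-C,C]$ and $F_-$ supported in $[-c_0,c_0]$. Here $c_0<1$, and none of these objects depends on $\eps$.

Define $\psi$ by clipping $He_s/s!$ to $[-\eps^{-1/2},\eps^{-1/2}]$ and subtracting the Gaussian mean of the result. Clipping occurs only where $|t|\ge\eps^{-1/4}$. We have $|\theta\psi|\le1/2$, and by~\eqref{eq:taylor} the density $(1+\theta\psi)\varphi$ is within $o(\eps)$ of $D_0$. Let $\alpha=(1-\gamma/2)\eps$ and $\beta=\theta/(\alpha B^s)\le\beta_0$, and consider the vector
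\[
y_i=\frac\theta\alpha\,\E[\psi(g)(g/B)^i]=\beta B^{s-i}\,\E[\psi(g)g^i],\qquad1\le i\le m+1.
\]
Then $y_s=\beta+o(1)$ and $y_i=O(1/B)$ for $i>s$. If $s=2$, then $y_1=0$ by symmetry. So $y$ lies in the neighborhood above. Take densities $F_\pm$ representing it, and define $a$ by
\[
a(t)\varphi(t)=(1+\theta\psi(t))\varphi(t)+\frac\alpha B\big(F_+(t/B)-F_-(t/B)\big).
\]
The total mass is $1$, and the moments match by the choice of $y$. On $|t|\le c_0B$ we have $\varphi(t)\ge\eps^{c_0^2}/\sqrt{2\pi}$, while the subtracted term is $O(\eps)$. Hence $a\ge0$. On $|t|\le CB$, both $1/\varphi$ and its derivative are at most $\eps^{-O(1)}$ in magnitude, which gives the bounds on $a$. Finally, the distance to $D_0$ is at most $\alpha+o(\eps)$.
\end{proof}

Next we pass from matching moments to matching marginals. In the following lemma, $x\sim\cN(0,I_k)$ and $u=\mathbf 1/\sqrt k$.

\begin{lemma}\label{lem:marginals}
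There is $M=\eps^{-O(1)}$ such that, for every $k\ge\eps^{-C}$, some permutation-invariant $f:\R^k\to[0,M]$ has $\E f=1$, has no components of orders $1,\dots,r-1$, and satisfies $\E|f(x)-a(u\cdot x)|\le\eps^2$.
\end{lemma}
\begin{proof}
Let $M_0=\eps^{-O(1)}$ bound the supremum and Lipschitz constant of $a$. Let $f_0(x)=a(u\cdot x)$, and let $\Pi$ be the projection onto the components of orders $1,\dots,r-1$.

In the orthonormal Hermite basis, $a-1$ involves only degrees $\ell\ge r$. Expand $He_\ell(u\cdot x)/\sqrt{\ell!}$ in the orthonormal product Hermite basis. The squared coefficients are the multinomial probabilities for throwing $\ell$ balls into $k$ bins, and the order of a term is the number of occupied bins. Fewer than $r$ bins are occupied only if two of the first $r$ balls collide. Hence $\|\Pi f_0\|_2\le M_0r/\sqrt k$.

Cut $\R$ into $n=\lceil(M_0/\eps^3)^4\rceil$ intervals of equal Gaussian measure, and cut $\R^k$ into the product cells. Let $f_1$ and $\bar x$ be the conditional expectations of $f_0$ and $x$ given the cell. The bounded intervals have total length $O(\sqrt{\log n})$, so they contribute $O(\log(n)/n)$ to $\E(x_1-\bar x_1)^2$. The two unbounded ones contribute $O(n^{-1/2})$ by Cauchy--Schwarz. Since $f_1$ is the best approximation to $f_0$ by a function of the cell,
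\[
\|f_1-f_0\|_2\le\|a(u\cdot\bar x)-f_0\|_2\le M_0\|u\cdot(x-\bar x)\|_2=M_0\|x_1-\bar x_1\|_2=O(\eps^3).
\]
The conditional expectation acts on each coordinate separately, so it commutes with $\Pi$. Thus $\|\Pi f_1\|_2\le M_0r/\sqrt k$.

Consider the functions $h$ of the cell with no components of order above $r-1$. By Fact~\ref{fact:hyper}, they satisfy $|\E[h\,\Pi f_1]|\le\beta\|h\|_1$, where $\beta=(3n)^rM_0r/\sqrt k$. By the Hahn--Banach theorem, this functional is represented by a function $f_2$ of the cell with $|f_2|\le\beta$. In other words, $\E f_2=0$ and $\Pi f_2=\Pi f_1$. Averaging over permutations makes $f_2$ symmetric. Now set
\[
f=\frac{f_1-f_2+\beta}{1+\beta}.
\]
Then $f\ge0$, $\E f=1$, $\Pi f=0$ and $\|f-f_1\|_1\le3\beta$. For $k\ge\eps^{-C}$ we have $\beta\le\eps^3$, and the lemma follows with $M=M_0+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
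Let $S_J$ have density $f(x_J)$ with respect to $\cN(0,I)$. The two lemmas give (i) and (ii).

For (iii), let $\chi(J,J')=\E_{\cN(0,I)}[(f(x_J)-1)(f(x_{J'})-1)]$ and $i=|J\cap J'|$. Let $W_\ell$ be the total squared norm of the order-$\ell$ components of $f$, so that $\sum_\ell W_\ell=\E f^2\le M$. By orthogonality and symmetry,
\[
\chi(J,J')=\sum_{\ell=r}^{k}W_\ell\binom i\ell\Big/\binom k\ell\le M(i/k)^r\,\mathbf 1[i\ge r].
\]
For either choice of $t$ in Definition~\ref{def:easyhard}, this is at most $\tau^2/2$ when $i<t$. For fixed $J$ and uniform $J'$, we have $\pr[i\ge t]\le\binom kt(k/d)^t\le(k^2/d)^t$.

Fix a query $\phi$. Suppose the sets $J$ with $\E_{S_J}\phi-\E_{\cN(0,I)}\phi>\tau$ form a fraction $\lambda>0$ of all sets. Averaging over them and applying Cauchy--Schwarz shows that the average of $\chi$ over pairs of such sets is at least $\tau^2$. Therefore
\[
\tau^2\le\tau^2/2+M(k^2/d)^t/\lambda,\qquad\text{so}\qquad\lambda\le2M\tau^{-2}(k^2/d)^t.
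\]
The same bound applies to $-\phi$.

Now run an algorithm with fewer than~\eqref{eq:hard} queries, answering each with its expectation under $\cN(0,I)$. Draw $J$ uniformly and independently. By a union bound, all answers are valid for $S_J$ with probability at least $0.9$. The output $z$ is independent of $J$, so $\E(z\cdot u_J)^2\le\E\|z_J\|_2^2=k/d$. By Markov's inequality, it meets the requirement with probability at most $0.1$. Against an oracle that gives these answers whenever they are valid, the algorithm therefore succeeds with probability at most $0.2$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:mean}}
A \emph{model distribution} is either $\cN(\mu,I)$ with $\|\mu\|_2\le1$, or $\cN(0,I+\rho vv^T)$ with $\rho\le1$. Let $K\ge2k$ be a sufficiently large constant multiple of $k$. The constants in the error bounds of Lemmas~\ref{lem:filter}--\ref{lem:signal} do not depend on $K/k$.

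For $1\le\ell\le m$, let $\cA_\ell$ be the set of order-$\ell$ tensors with $\|A\|_F\le1$ and at most $K^\ell$ nonzero entries. For $A\in\cA_\ell$ define
\[
q_A(x)=\langle A,H_\ell(x)\rangle,\qquad\xi_A(x)=(|q_A(x)|-\Lambda_\ell)_+,\qquad\Lambda_\ell=C_0B^\ell.
\]
The density of a model distribution $D$ with respect to $\cN(0,I)$ has bounded $L^{3/2}$ norm. H\"older's inequality and Fact~\ref{fact:hyper} then give $\E_Dq_A^2=O(1)$. For a large enough constant $C_0$, Fact~\ref{fact:hyper} with exponent $2L$ gives
\begin{equation}\label{eq:score}
\E_D\xi_A\le\Lambda_\ell\,\E_D|q_A/\Lambda_\ell|^{2L}\le\Lambda_\ell e^{-2L}\le\eps.
\end{equation}

We state the conditions on the inliers for distributions, so that they cover both forms of access.

\begin{definition}\label{def:good}
A distribution $G$ is \emph{good} for $D$ if:
\begin{enumerate}[label=(\alph*),nosep]
\item $\pr_G[\|x\|_\infty>\ln(d/\eps)]\le\eps^2$.
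\item $|\E_G\phi(q_A)-\E_D\phi(q_A)|\le\eps\Lip(\phi)$ for all $\ell\le m$, all $A\in\cA_\ell$, and each $\phi(t)$ among $t$, $\sin t$, $\cos t$, $(|t|-\Lambda_\ell)_+$, $\min(p_1(t/B),1)$ and $\min(p_2(t/B),1)$.
\end{enumerate}
For a unit vector $w$, it is \emph{$w$-good} if also $\|\E_G[x\sin(w\cdot x)]-\E_D[x\sin(w\cdot x)]\|_\infty\le\eps/\sqrt K$.
\end{definition}

The last two functions in (b) have Lipschitz constant $O(1/B)$, since $\{p_s\le1\}$ is compact. Our algorithms transform the data using earlier estimates. The next lemma, proved in Appendix~\ref{app:samples}, permits this.

\begin{lemma}\label{lem:samples}
Let $x_1,\dots,x_N$ be i.i.d.\ random vectors, with $N\ge k^m\log^C(d/\eps)/\eps^2$. Fix a family of $(d/\eps)^{O(k)}$ triples $(\Psi,D,w)$, in each of which the law of $\Psi(x_1)$ is within total variation distance $\zeta$ of the model distribution $D$. With probability $0.99$, for every triple, the empirical distribution of $(\Psi(x_i))_{i\le N}$ can be made $w$-good for $D$ by changing at most $(\zeta+\eps/L)N$ points.
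\end{lemma}

Whenever a sparse estimate is reused as a center or a direction, we round it to the grid $(\eps/d)\mathbb Z^d$, and renormalize it if it is a direction. This moves it by $O(\eps)$ and does not enlarge its support. Our centers lie within distance $1$ of $\mu$, so there are $(d/\eps)^{O(k)}$ possibilities in all. At each step we may therefore assume that the transformed data distribution $S$ satisfies
\[
\dtv(S,G)\le\eps':=\eps+\zeta+\eps/L
\]
for a good $G$, which is $w$-good for the direction $w$ in use, if any. In the SQ model, simply take $G=D$. We have $\zeta=0$ except in the last step of Section~\ref{sec:pca}, and always $\eps'\le2\eps$.

Algorithm~\ref{alg:filter} maintains a weight function $\omega:\R^d\to[0,1]$, and we write $\E_\omega\phi=\E_S[\omega\phi]$. Let $\Xi=O(K^{m/2}\log^m(d/\eps))$ be an upper bound for all $|q_A|$ on the cube $\|x\|_\infty\le\ln(d/\eps)$.

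\begin{algorithm}[h]
\begin{algorithmic}[1]
\Procedure{Filter}{$R$}
\State Set $R_2=R$, $R_\ell=0$ for $\ell\ne2$, and $\omega(x)=\mathbf 1[\|x\|_\infty\le\ln(d/\eps)]$.
\Loop
\State For each $\ell\le m$, compute a tensor $M_\ell$ within $\eps/K^m$ of $\E_\omega H_\ell$ in every entry.
\State Set $\wh M_\ell=h_{K^\ell}(M_\ell-R_\ell)$ and $A_\ell=\wh M_\ell/\|\wh M_\ell\|_F$, with $0/0=0$.
\State Estimate each $\E_\omega\xi_{A_\ell}$ to within $\eps$.
\If{all estimates are at most $2\eps B$} \Return $\omega,\wh M_1,\dots,\wh M_m$.\EndIf
\State For one $\ell$ with a larger estimate, set $\omega\gets\omega\cdot(1-\xi_{A_\ell}/\Xi)$.
\EndLoop
\EndProcedure
\end{algorithmic}
\caption{Filtering on the Largest Entries of Hermite Tensors}\label{alg:filter}
\end{algorithm}

\begin{lemma}\label{lem:filter}
\textsc{Filter} stops after $O(\Xi)$ iterations. On return, $\omega S=G+\nu_+-\nu_-$ for nonnegative measures $\nu_+\le\omega S$ and $\nu_-\le G$, each of mass at most $\eps'+O(\eps/B)$. Moreover,
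\[
\|\wh M_\ell\|_F\le\|\E_DH_\ell-R_\ell\|_F+O(\eps B^\ell)\qquad(1\le\ell\le m).
\]
\end{lemma}
\begin{proof}
Let $G_0=\min(S,G)$ be the common part of the two measures. Take $\nu_+=\omega(S-G_0)$ and $\nu_-=G-\omega G_0$. An update removes mass at least $\eps B/\Xi$ from $\omega S$. By~\eqref{eq:score} and goodness, $\E_G\xi_A\le2\eps$, so at most $2\eps/\Xi$ of this mass comes from $G_0$. Since $S-G_0$ has mass at most $2\eps$, there are at most $2\Xi/(B-2)$ updates. In total, $G_0$ loses at most $\eps^2+4\eps/(B-2)$. This gives the bounds on the masses.

Let $A$ be the final $A_\ell$. Then $\|\wh M_\ell\|_F=\langle A,M_\ell-R_\ell\rangle\le\E_\omega q_A-\langle A,R_\ell\rangle+\eps$. Using $|q_A|\le\Lambda_\ell+\xi_A$ and the stopping rule,
\[
\E_\omega q_A\le\E_Gq_A+O(\eps\Lambda_\ell)+\E_\omega\xi_A+\E_G\xi_A\le\langle A,\E_DH_\ell\rangle+O(\eps B^\ell).\qedhere
\]
\end{proof}

Each of our algorithms calls \textsc{Filter} $O(L)$ times. Apart from that, it estimates $(d+K^m)\cdot O(L)$ expectations of functions bounded by $\Xi$, to accuracy $\eps/K^m$, and diagonalizes matrices with at most $mK^m$ nonzero rows. The resource bounds of Definition~\ref{def:easyhard} follow. It remains to bound the errors, and for that we record two consequences of filtering.

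\begin{lemma}\label{lem:first}
Suppose $\|\E_DH_2-R\|_F\le\Delta$. After $\textsc{Filter}(R)$, every $K$-sparse unit $z$ and every $\phi:\R^d\to[-1,1]$ satisfy
\[
|\E_\omega[\phi(x)\,z\cdot x]-\E_G[\phi(x)\,z\cdot x]|=O(\sqrt{\eps\Delta}+\eps B).
\]
\end{lemma}
\begin{proof}
Let $A=zz^T\in\cA_2$, so that $q_A=(z\cdot x)^2-1$. Since $(z\cdot x)^2\le1+\Lambda_2+\xi_A$ and $\nu_-\le G$, we have $\int(z\cdot x)^2d\nu_-=O(\eps L)$. By Lemma~\ref{lem:filter},
\[
\E_\omega q_A\le\langle A,R\rangle+\|\wh M_2\|_F+\eps\le\E_Gq_A+2\Delta+O(\eps L).
\]
Hence $\int(z\cdot x)^2d\nu_+\le2\Delta+O(\eps L)$. Apply Cauchy--Schwarz to $\nu_+$ and $\nu_-$, which have mass $O(\eps)$.
\end{proof}

For $s\in\{1,2\}$ and a unit vector $z$, define
\[
\gap_s(z)=\E_D\min(p_s(z\cdot x/B),1)-\E p_s(g/B).
\]
Expanding monomials in Hermite polynomials gives
\begin{equation}\label{eq:coeff}
p_s(t/B)=\sum_{\ell=0}^mc_\ell He_\ell(t),\qquad c_\ell=B^{-\ell}\big([t^\ell]p_s+O(B^{-2})\big),\qquad c_0=\E p_s(g/B)\ge0.
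\end{equation}

\begin{lemma}\label{lem:cert}
After $\textsc{Filter}(0)$, view $\wh M_\ell$ as a $d\times d^{\ell-1}$ matrix and let $\Gamma=\sum_{\ell=1}^mB^{-2\ell}\wh M_\ell\wh M_\ell^T$. Every $k'$-sparse unit $z$ with $k'\le K$ satisfies
\[
\gap_s(z)\le\eps'+O\Big(\eps/B+\sqrt{z^T\Gamma z}+\sqrt{(k'/K)\tr\Gamma}\Big).
\]
\end{lemma}
\begin{proof}
The entries of $M_\ell-\wh M_\ell$ have magnitude at most $\|\wh M_\ell\|_F/K^{\ell/2}$, and $\|z\|_1\le\sqrt{k'}$. Thus
\[
|\E_\omega He_\ell(z\cdot x)|\le\eps+\|z^T\wh M_\ell\|_2+\sqrt{k'/K}\,\|\wh M_\ell\|_F.
\]
By~\eqref{eq:coeff}, $\E_\omega p_s(z\cdot x/B)$ is at most $c_0$ plus the $O(\cdot)$ term in the statement. In the other direction, $\min(p_s,1)$ takes values in $[0,1]$. So $\nu_+$ cannot lower its expectation, and $\nu_-$ lowers it by at most the mass of $\nu_-$. Together with goodness, this gives
\[
\E_\omega p_s(z\cdot x/B)\ge\E_D\min(p_s(z\cdot x/B),1)-\eps'-O(\eps/B).\qedhere
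\]
\end{proof}

\begin{lemma}\label{lem:signal}
If $z\cdot x\sim\cN(\theta,1)$ under $D$, with $0\le\theta=O(\eps B)$, then $\gap_1(z)=\kappa_m\theta/B+o(\eps)$. If $z\cdot x\sim\cN(0,1+\rho)$ with $\rho_m\le\rho\le1$, then $\gap_2(z)=(j_m^2+o(1))\rho/B^2$.
\end{lemma}
\begin{proof}
Without the truncation at $1$, the two quantities are $\sum_{\ell\ge1}c_\ell\theta^\ell$ and $\sum_{\ell\ge1}c_\ell\E[g^\ell]\rho^{\ell/2}$. These have the stated values by~\eqref{eq:coeff} and Lemma~\ref{lem:extremal}. Writing $t=z\cdot x$, truncation costs
\[
O\big(\E[\,|t/B|^m\mathbf 1_{|t|>B}]\big)=O(\pr[|t|>B]).
\]
This is $O(\eps/B)$ in the first case. It is also $O(\eps/B)=o(\rho/B^2)$ in the second case when $\rho\le1/L$. When $\rho>1/L$, it is $O(\sqrt\eps)=o(\rho/B^2)$.
\end{proof}

We can now turn an estimate with the right order of error into one with the right constant.

\begin{proposition}\label{prop:local}
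Let $D=\cN(\mu,I)$, where $\mu$ is $2k$-sparse and $\|\mu\|_2=O(\eps B)$. With one call to \textsc{Filter}, we can compute $\wh\mu$ with $\|\wh\mu-\mu\|_2\le(\eps'+\gamma\eps/8)B/\kappa_m$.
\end{proposition}
\begin{proof}
Run $\textsc{Filter}(0)$. By Lemma~\ref{lem:filter}, $\tr\Gamma\le C_1\eps^2$ for a constant $C_1$. For a small constant $\beta>0$, let $U=\{i:\Gamma_{ii}>\beta^2\eps^2/k\}$. Let $V\subseteq\R^U$ be spanned by the eigenvectors of the $U\times U$ submatrix of $\Gamma$ with eigenvalue above $\beta^2\eps^2$. Then $|U|\le C_1k/\beta^2$ and $\dim V\le C_1/\beta^2$. We take $K\ge(C_1/\beta^2+2)k/\beta^2$.

Write $\mu=\mu_V+\theta z$, where $\mu_V\in V$, $\theta\ge0$, and $z$ is a unit vector orthogonal to $V$. Suppose $\theta>0$. Then $z_U$ is orthogonal to $V$, so $z_U^T\Gamma z_U\le\beta^2\eps^2$. The rest of $z$ is supported on at most $2k$ coordinates outside $U$, on which $\Gamma$ has trace at most $2\beta^2\eps^2$. Hence $\sqrt{z^T\Gamma z}\le3\beta\eps$. Since $z\cdot\mu=\theta$, Lemmas~\ref{lem:cert} and~\ref{lem:signal} with $k'=|U|+2k$ give
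\[
\kappa_m\theta/B\le\eps'+O(\beta\eps)+o(\eps).
\]
Choose $\beta$ so that the right side is at most $\eps'+\gamma\eps/16$.

Each vector $z_i$ of an orthonormal basis of $V$ is $K$-sparse. By goodness,
\[
\sqrt e\;\E_S\sin(z_i\cdot x)=\sin(z_i\cdot\mu)+O(\eps)=z_i\cdot\mu+O(\eps).
\]
Let $\wh\mu\in V$ have these estimates as its coordinates. Then $\|\wh\mu-\mu_V\|_2=O(\eps/\beta)=o(\eps B)$, and the triangle inequality finishes the proof.
\end{proof}

To complete the proof of Theorem~\ref{thm:mean}, we maintain a $k$-sparse center $\mu_0$ with $\|\mu-\mu_0\|_2^2\le\Delta\le1$, starting from $\mu_0=0$. Run $\textsc{Filter}(0)$ on the data shifted by $-\mu_0$, add the weighted mean $\E_\omega x$ of the shifted data to $\mu_0$, and apply $h_k$. By Lemma~\ref{lem:first} and~\eqref{eq:threshold}, the new center has squared error
\[
O(\eps\Delta+\eps^2B^2)\le\Delta/2+O(\eps^2B^2).
\]
After $O(L)$ rounds, $\|\mu-\mu_0\|_2=O(\eps B)$. Proposition~\ref{prop:local}, applied to the shifted data, then gives error at most $(1+\gamma)\delta_m$.

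If no bound on $\|\mu\|_2$ is given, take the first center from~\cite[Theorem 4.1]{DKKPS19}. From an $\eps$-corrupted set of size $\widetilde\Omega(k^2\log(d)/\eps^2)$, their algorithm returns in time $d^2N^{O(1)}$ a $k$-sparse vector that is within $O(\eps B)$ of $\mu$ with probability $0.99$.\qed

\section{Robust Sparse PCA}\label{sec:pca}
\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:pca}}
Part (i) is Proposition~\ref{prop:hide} with $s=2$ and $\theta=\rho$. For the other parts, we reveal most of $v$ and hide a small sparse perturbation of it.

\begin{lemma}\label{lem:rate}
Suppose $0<\eta<1$, $\eta\le(1-\gamma/2)\eta_m$ and $\rho\eta^2\le\gamma\eps/8$. Then achieving error $(1-\gamma/2)\eta$ is $(m+2)$-hard.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:hide} with $s=1$, dimension $d-1$, sparsity $k-1$, the larger corruption rate $\eps_1=\eps L$, and
\[
\theta=(1-\gamma/4)\,\eps_1\sqrt{2\ln(1/\eps_1)}/\kappa_m=(1-\gamma/4-o(1))L\delta_m.
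\]
Regard $S_J$ as a distribution on coordinates $2,\dots,d$. Let $v=\sqrt{1-\eta^2}\,e_1+\eta u_J$, and take $s_w,b$ from Fact~\ref{fact:cond} with $w=e_1$. The assumption on $\eta$ gives $b\,\E|g|\le(1-\gamma/2)\delta_m$.

Generate a point as follows. Draw $y\sim\cN(0,1)$ and set $x_1=s_wy$. With probability $\lambda(y)=\min(1,b|y|/\theta)$, let the other coordinates be $\sign(y)$ times a sample from $S_J$. Otherwise, let them be standard Gaussian. We compare this law with $\cN(0,I+\rho vv^T)$ in three steps.

First, replacing $S_J$ by $\cN(\theta u_J,I)$ changes the law in total variation by at most
\[
\eps_1\E\lambda(y)\le\frac{1-\gamma/2}{1-\gamma/4-o(1)}\,\eps\le(1-\gamma/4)\eps.
\]
Second, if $b|y|\le\theta$, the resulting conditional mixture is within $O(\theta^2)=o(\eps)$ of $\cN(byu_J,I)$, by~\eqref{eq:taylor}. The event $b|y|>\theta$ has probability $e^{-\Omega(L^2)}=o(\eps)$. Third, Fact~\ref{fact:cond} accounts for a further $\rho\eta^2\le\gamma\eps/8$. The total is less than $\eps$.

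The sampling procedure uses $J$ only through one draw from $S_J$. So each query to the new law is a query to $S_J$ with the same tolerance. Given an output $\wh v$, choose a unit $z\perp e_1$ with $\wh v\in\mathrm{span}(e_1,z)$. Then
\[
\sin\angle(\wh v,v)\ge\mathrm{dist}(v,\mathrm{span}(e_1,z))=\eta\sqrt{1-(z\cdot u_J)^2}.
\]
Error $(1-\gamma/2)\eta$ therefore forces $(z\cdot u_J)^2\ge\gamma/2$, and Proposition~\ref{prop:hide}(iii) applies. Since $(d-1)/(k-1)^2\ge d/k^2$, the change of parameters affects only the constant $C$.
\end{proof}

For $\rho\ge\rho_m$ we have $\eta_m=o(1)$ and $\rho\eta_m^2=O(\eps^2L/\rho)=O(\eps)$. The lower bound in (ii) follows by taking $\eta$ to be a small constant times $\eta_m$. If $\rho\ge C\eps L$, we may take $\eta=(1-\gamma/2)\eta_m$, which gives the lower bound in (iii).\qed

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:pca}}
Let $\Sigma=I+\rho vv^T$ and $D=\cN(0,\Sigma)$, with $(1+\gamma)\rho_m\le\rho\le1$. We first find a direction correlated with $v$.

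\begin{lemma}\label{lem:weak}
With one call to \textsc{Filter}, we can find a $K$-sparse unit $w$ with $(w\cdot v)^2\ge c$.
\end{lemma}
\begin{proof}
Let $\sigma=\rho/B^2$, so that $j_m^2\sigma\ge(1+\gamma)\eps$. Run $\textsc{Filter}(0)$. Since $B^{-\ell}\|\E_DH_\ell\|_F=O(\sigma)$ for every $\ell\ge1$, Lemma~\ref{lem:filter} gives $\tr\Gamma=O(\sigma^2)$. Lemmas~\ref{lem:cert} and~\ref{lem:signal} with $z=v$ give
\[
\gamma\sigma/2\le O\big(\sqrt{v^T\Gamma v}+\sigma\sqrt{k/K}\big).
\]
Once $K/k$ is large, $v^T\Gamma v\ge c_1\tr\Gamma>0$ for a constant $c_1$ independent of $K$. So in any orthonormal eigenbasis of $\Gamma$, some $z_i$ with positive eigenvalue has $(z_i\cdot v)^2\ge c_1$. Also, $|(z_i-h_K(z_i))\cdot v|\le\sqrt{k/K}$. For $K\ge4k/c_1$, one of the candidates $h_K(z_i)/\|h_K(z_i)\|_2$ therefore has squared correlation at least $c_1/4$ with $v$.

There are at most $mK^m$ candidates, and by goodness each candidate $w$ satisfies
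\[
\E_S\cos(w\cdot x)=\exp\big(-(1+\rho(w\cdot v)^2)/2\big)+O(\eps).
\]
The candidate with the smallest value has $(w\cdot v)^2\ge c_1/4-O(\eps/\rho)=c_1/4-o(1)$.
\end{proof}

The next step uses the bootstrapping idea of~\cite{DKKPS19}: each estimate of the covariance becomes the reference for the next filter.

\begin{lemma}\label{lem:boost}
Given $w$ from Lemma~\ref{lem:weak}, $O(L)$ calls to \textsc{Filter} produce a $k$-sparse unit $\wh v$ with $\sin\angle(\wh v,v)=O(\eps B/\rho)$, and a number $\wh\rho=(1+o(1))\rho$.
\end{lemma}
\begin{proof}
Let $y^*=\Sigma w-w=\rho(v\cdot w)v$. Gaussian integration by parts gives $\E_D[x\sin(w\cdot x)]=\Sigma w\,\E_D\cos(w\cdot x)$, and $\E_D\cos(w\cdot x)\ge1/e$.

Suppose $\|R-\rho vv^T\|_F\le\Delta\le\rho$, which holds initially with $R=0$. Run $\textsc{Filter}(R)$ and set
\[
\wh y=h_k\left(\frac{\E_\omega[x\sin(w\cdot x)]}{\E_S\cos(w\cdot x)}-w\right),\qquad R'=\frac{\wh y\,\wh y^T}{\wh y\cdot w}.
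\]
Lemma~\ref{lem:first}, $w$-goodness and~\eqref{eq:threshold} give $\|\wh y-y^*\|_2=O(\sqrt{\eps\Delta}+\eps B)$. This is $o(\rho)$, because $\rho=\Omega(\eps L)$.

Both $y^*$ and $\wh y$ thus lie in the convex set $\{y:\|y\|_2\le2\rho,\ y\cdot w\ge c\rho/2\}$. On this set, the map $y\mapsto yy^T/(y\cdot w)$ is $O(1)$-Lipschitz, and it sends $y^*$ to $\rho vv^T$. Hence
\[
\|R'-\rho vv^T\|_F=O(\sqrt{\eps\Delta}+\eps B)\le\Delta/2+O(\eps B)\le\rho.
\]
Repeat with $R'$ in place of $R$. After $O(L)$ rounds, $\Delta=O(\eps B)$. Return $\wh v=\wh y/\|\wh y\|_2$ and $\wh\rho=\|R'\|_F$ from one further round.
\end{proof}

This proves the upper bound in (ii). For (iii), assume $\rho\ge C\eps L$, and let $w$ now denote the rounded output of Lemma~\ref{lem:boost}. Choose the sign of $v$ so that $v=\sqrt{1-\eta^2}\,w+\eta u$ as in Fact~\ref{fact:cond}. Then $\eta=O(\eps B/\rho)=o(1)$. Using an independent $g$ for each point, transform the data by
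\[
\Psi(x,g)=\sign(w\cdot x)\big(x-(w\cdot x)w\big)+gw.
\]
By Fact~\ref{fact:cond}, the image of $D$ is within $\rho\eta^2$ of the mixture of $\cN(b|y|u,I)$ over $y\sim\cN(0,1)$. By~\eqref{eq:taylor}, that mixture is within $O(b^2)$ of $\cN(\mu_w,I)$, where $\mu_w=\sqrt{2/\pi}\,bu$. The total distance is $O(\eps^2L/\rho)$, which is at most $\zeta:=\gamma\eps/8$ when $C$ is large.

The vector $\mu_w$ is $2k$-sparse and has norm $O(\eps B)$. Proposition~\ref{prop:local} therefore gives $\wh\mu$ with $\|\wh\mu-\mu_w\|_2\le(1+\gamma/3)\delta_m$. Now
\[
\frac v{\sqrt{1-\eta^2}}=w+\lambda\mu_w,\qquad\text{where}\qquad\lambda=\frac{\sqrt{\pi/2}\,s_w}{\rho(1-\eta^2)}.
\]
Both $\lambda$ and $\wh\lambda=\sqrt{\pi(1+\wh\rho)/2}\big/\wh\rho$ equal $(1+o(1))\eta_m/\delta_m$. Output the unit vector in the direction of $w+\wh\lambda\wh\mu$. Since $w+\lambda\mu_w$ has norm at least $1$, the error is at most
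\[
\|\wh\lambda\wh\mu-\lambda\mu_w\|_2\le\wh\lambda\|\wh\mu-\mu_w\|_2+|\wh\lambda-\lambda|\,\|\mu_w\|_2\le(1+\gamma)\eta_m.
\]
This completes the proof of Theorem~\ref{thm:pca}.\qed

\section{Conclusion}
For small $\eps$, $k\ge\poly(1/\eps)$ and $d$ much larger than $k$, the accuracy of SQ algorithms for these two problems improves in discrete steps as the query exponent grows. The height of each step is given by an extremal polynomial. Three questions remain open here: the leading constant of the PCA error when $\rho$ is a constant factor above the threshold, the constants for smaller $k$, and whether the same constants can be obtained from a standard average-case hardness assumption.

\appendix
\section{Proof of Lemma~\ref{lem:extremal}}\label{app:extremal}
The set $\cP_m$ is compact, so both maxima are attained. Let $T_n$ be the Chebyshev polynomial of degree $n$.

\paragraph{The case $s=1$.}
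For $p\in\cP_m$, the polynomial $p(t)-p(-t)$ has degree at most $m-1$ and magnitude at most $1$ on $[-1,1]$. Bernstein's inequality at $0$ gives $2p'(0)\le m-1$. For $m=2$, the polynomial $(1+t)^2/4$ attains this bound. In general, let $a=\sin(\pi/2m)$, which is a zero of $T_m$. Since $m$ is even, both polynomials $(1+T_m(a\pm(1-a)t))/2$ lie in $\cP_m$. One of them has derivative $(1-a)m/(2\sqrt{1-a^2})\ge m/2-\pi/4$ at $0$.

\paragraph{The case $s=2$.}
Let $j=j_m$. The polynomial $T_j^2$ lies in $\cP_m$, and its coefficient of $t^2$ is $j^2$. Write $T_j(t)^2=P_*(t^2)$, where $P_*$ has degree $j$. At the nodes $y_i=\sin^2(i\pi/2j)$, $0\le i\le j$, it equals $0$ for even $i$ and $1$ for odd $i$.

Given $p\in\cP_m$, write $(p(t)+p(-t))/2=P(t^2)$. We must bound $P'(0)$. The degree of $P$ is at most $j+1$. Its coefficient $a$ of $y^{j+1}$ is nonnegative, since $P\ge0$ on $[0,\infty)$. With $\ell_i$ the Lagrange basis for the nodes,
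\[
P(y)=\sum_{i=0}^jP(y_i)\ell_i(y)+a\prod_{i=0}^j(y-y_i).
\]
As $j$ is odd, the product has negative derivative at $y_0=0$. The product formula for $\ell_i$ shows that $\ell_i'(0)$ has sign $(-1)^{i-1}$. Since $0\le P(y_i)\le1$, we conclude that
\[
P'(0)\le\sum_{i\text{ odd}}\ell_i'(0)=P_*'(0)=j^2.
\]

\section{Proof of Lemma~\ref{lem:samples}}\label{app:samples}
We first show that the empirical distribution $G$ of $N$ draws $y_1,\dots,y_N$ from a model distribution $D$ is $w$-good with probability at least $1/2$. By Gaussian tail bounds, the probability in Definition~\ref{def:good}(a) has expectation at most $\eps^3$.

Let $\sigma_i$ be independent uniform signs, and put $Z_\ell=\E\|N^{-1}\sum_i\sigma_iH_\ell(y_i)\|_\infty$. Replacing the signs by standard Gaussians gives an upper bound on $Z_\ell$, up to a factor $\sqrt{\pi/2}$. Each of the $d^\ell$ entries is then a Gaussian polynomial of degree $\ell+1$ with $L^2$ norm $O(N^{-1/2})$. Fact~\ref{fact:hyper} with exponent $2+\ell\ln d$ gives
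\[
Z_\ell=O\big((1+\ln d)^{(\ell+1)/2}/\sqrt N\big).
\]
Tensors in $\cA_\ell$ have entrywise $\ell_1$ norm at most $K^{\ell/2}$. Symmetrization and the contraction inequality~\cite[Theorem 4.12]{LT91} therefore give, for each fixed Lipschitz $\phi$,
\[
\E\sup_{A\in\cA_\ell}|\E_G\phi(q_A)-\E_D\phi(q_A)|\le4\Lip(\phi)K^{\ell/2}Z_\ell.
\]
Multipliers bounded by $1$ do not increase the expected norm of a Rademacher sum~\cite[Theorem 4.4]{LT91}. So the deviation in the definition of $w$-goodness has expectation at most $2Z_1$. For our choice of $N$, each of these $O(1)$ expectations is $o(1)$ times the permitted deviation. Markov's inequality proves the claim.

Now fix a triple $(\Psi,D,w)$. For a sequence of $N$ points, let $F$ be the least number of points that must be changed to make it $w$-good. Changing one point changes $F$ by at most $1$. So for independent points, McDiarmid's inequality bounds the probability of a deviation of $t$ above the mean, or of $t$ below it, by $e^{-2t^2/N}$.

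Under $D^N$ we have $\pr[F=0]\ge1/2$, and hence $\E F\le\sqrt N$. Coupling each $\Psi(x_i)$ with a draw from $D$ shows that $\E F\le\zeta N+\sqrt N$ for the sequence $(\Psi(x_i))$. Since $\sqrt N\le\eps N/(2L)$,
\[
\pr[F>(\zeta+\eps/L)N]\le\exp\big(-\eps^2N/(2L^2)\big).
\]
A union bound over the $(d/\eps)^{O(k)}$ triples completes the proof.

\end{document}
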